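# The price of preconditioning without a preconditioner in finite precision arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, the conjugate gradient method and its randomly augmented block variant converge as if the large outlying eigenvalues had been deflated, although no deflation space is stored. We determine how much of this effect survives rounding. Suppose that $r$ outliers exceed the rest of the spectrum by factors of up to $L$, and that each step makes errors of size $e^{-p}$ relative to the rest of the spectrum. In Paige's model of rounding, and for every block size, the worst-case number of matrix-loads grows by the factor $L^{(1+o(1))\gamma}$, where $\gamma\tan(\pi\gamma)=\pi r/(p\log L)$. The lower bound comes from a perturbed block-Lanczos recurrence that we solve in closed form. It implies that a bounded slowdown requires each block to hold as many bits, up to a constant, as the preconditioner it replaces. We also prove that, for a wide enough Gaussian block, storing logarithmically many blocks removes the slowdown.

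## 1. Introduction

We consider the family of linear systems
$$A_\mu x=b,\qquad A_\mu:=A+\mu I,\qquad \mu\ge0,\tag{1.1}$$
where $A\in\mathbb R^{d\times d}$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. In ridge regression and related tasks, ill-conditioning is often caused by a few large eigenvalues. We describe this by a threshold $\tau\ge2\lambda_d$, an integer $r\ge1$, and a number $L\ge e^3$ such that
$$\text{at most $r$ distinct eigenvalues exceed $\tau$, and }\lambda_1\le L\tau.\tag{1.2}$$
We call the eigenvalues above $\tau$ *outliers*.

### 1.1. Implicit preconditioning

In exact arithmetic, the relative $A_\mu$-norm error of conjugate gradient (CG) after $t$ steps is at most
$$2\exp\Big(-\frac{2(t-r)}{\sqrt{\kappa_\tau(\mu)}}\Big),\qquad \kappa_\tau(\mu):=\frac{\tau+\mu}{\lambda_d+\mu};\tag{1.3}$$
see [2, 10]. Chen, Huber, Lin, and Zaid [4] append a Gaussian matrix $\Omega$ to $b$ and run block-CG. They show that this matches a whole class of Nyström preconditioners without building one. Their measure of cost is the number of *matrix-loads*, that is, block products with $A$.

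The proofs in [4] assume exact arithmetic. The main experiments there keep the entire Krylov basis, which contains the deflation space of the preconditioner being avoided. If the basis is discarded, then (1.3) is known to fail [6, 7]. This suggests a question.

*If nothing is stored, how much of the implicit preconditioner is left, and how much precision does it take to keep all of it?*

We show that (1.3) essentially remains true with $t$ replaced by $t/S$, and we find the worst-case slowdown $S$. For $y>0$, define $\gamma(y)\in(0,1/2)$ by
$$\gamma\tan(\pi\gamma)=\pi y.\tag{1.4}$$
If each step makes errors of size $\tau e^{-p}$, then in the limit described in Theorem 4.4,
$$S=L^{(1+o(1))\gamma},\qquad \gamma=\gamma\Big(\frac{r}{p\log L}\Big).$$
For $r\ll p\log L$ this reads $\log S\sim\sqrt{r\log(L)/p}$. For $r\gg p\log L$ it reads $S=L^{1/2-o(1)}$, so the implicit preconditioner is lost.

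### 1.2. Computational assumptions

Let $B=[b\ \ \Omega]\in\mathbb R^{d\times m}$ have QR factorization $B=Q_1\beta_0$ with $b=\|b\|Q_1e_1$. The case $m=1$ corresponds to CG. We model rounding by the block form of Paige's local relations [16].

**Definition 1.1.** A $t$-step *$\varepsilon$-run* consists of blocks $Q_1,\dots,Q_{t+1}\in\mathbb R^{d\times m}$, each with orthonormal columns, symmetric $m\times m$ matrices $\alpha_j$, and $m\times m$ matrices $\beta_j$. With $Q_0=0$, these satisfy, for $1\le j\le t$,
$$AQ_j=Q_{j-1}\beta_{j-1}^T+Q_j\alpha_j+Q_{j+1}\beta_j+F_j,\qquad\|F_j\|\le\varepsilon,\tag{1.5}$$
as well as $\|Q_j^TQ_{j+1}\beta_j\|\le\varepsilon$ and $\|\beta_jQ_j^TQ_{j+1}\|\le\varepsilon$.

Nothing is assumed about orthogonality between blocks that are not adjacent. For unit roundoff $u$, one should think of $\varepsilon=\mathrm{poly}(d)\,u\lambda_1$, with the small errors in normalizing each block absorbed into $F_j$. See [16] for $m=1$ and [20, 21] for block implementations.

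Let $T_t$ be the symmetric block tridiagonal matrix with diagonal blocks $\alpha_1,\dots,\alpha_t$ and subdiagonal blocks $\beta_1,\dots,\beta_{t-1}$. The block-CG iterate and its error are
$$x_t(\mu):=\|b\|\,[Q_1\cdots Q_t](T_t+\mu I)^{-1}e_1,\qquad \operatorname{err}_t(\mu):=\frac{\|A_\mu^{-1}b-x_t(\mu)\|_{A_\mu}}{\|A_\mu^{-1}b\|_{A_\mu}}.$$
We assume that this formula is evaluated exactly. All of our results are statements about this model.

### 1.3. Notation

We write $\ell:=\log L$, $\kappa_\tau:=\tau/\lambda_d$, and $\|x\|_M:=\sqrt{x^TMx}$. The $j$-th block column of the identity is $E_j$, and $C$ denotes a universal constant. Since $\tan(\pi\gamma)/(\pi\gamma)$ increases from $1$, we have $\gamma(y)\sim\sqrt y$ as $y\to0$, and
$$\gamma(y)\le\sqrt y,\qquad \gamma(y)\le\gamma(cy)\le\sqrt c\,\gamma(y)\quad(c\ge1).\tag{1.6}$$

### 1.4. Organization

Section 2 collects known tools. Section 3 introduces and solves a perturbed recurrence. The bounds on the slowdown are stated and proved in Section 4, and Section 5 treats partial reorthogonalization. Earlier work is discussed in Section 6.

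## 2. Background

### 2.1. Loss of orthogonality

We begin with the block form of a relation due to Paige [16].

**Lemma 2.1.** *Given an $\varepsilon$-run, let $Q=[Q_1\cdots Q_{t+1}]$ and let $U$ be the strictly block upper triangular part of $Q^TQ$. Let $T=T_{t+1}$, with any symmetric last diagonal block. Then $D:=TU-UT$ is block upper triangular and, for $j\le t$ and $i<j$,*
$$D_{jj}=\beta_{j-1}Q_{j-1}^TQ_j-Q_j^TQ_{j+1}\beta_j,\qquad D_{ij}=Q_i^TF_j-F_i^TQ_j.$$

*Proof.* The shape of $D$ and its diagonal blocks follow by multiplying out. For the other blocks, use $D-D^T=TQ^TQ-Q^TQT$ and $QTE_j=AQ_j-F_j$. ∎

### 2.2. Tiny intervals

Greenbaum [7] showed that a perturbed Lanczos run is an exact run for a larger matrix whose eigenvalues lie near those of $A$. The version below is due to Chen [3], who builds on Paige [17]. Block forms appear in [12, 21]. We prove it in Appendix A.1 to fix the constant.

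**Proposition 2.2.** *For every $t$-step $\varepsilon$-run there are a symmetric $\widehat A$ with $\|\widehat A-I_{t+1}\otimes A\|\le20t^2\varepsilon$ and a matrix $[W_1\cdots W_{t+1}]$ with orthonormal columns such that $W_1=e_1\otimes Q_1$, $(\mathbf 1^T\otimes I)W_j=Q_j$, and, with $W_0=0$,*
$$\widehat AW_j=W_{j-1}\beta_{j-1}^T+W_j\alpha_j+W_{j+1}\beta_j\qquad(1\le j\le t).$$

**Corollary 2.3.** *Suppose $20t^2\varepsilon\le\eta\le\lambda_d/2$. For every polynomial $f$ of degree at most $t$ with $f(-\mu)=1$,*
$$\operatorname{err}_t(\mu)\le2\sqrt{t+1}\,\Big(\max_i\max_{|z-\lambda_i|\le\eta}|f(z)|+\frac{\eta}{\lambda_d+\mu}\Big),$$
*where $z$ is real.*

*Proof.* Put $M=I\otimes A_\mu$, $\widehat M=\widehat A+\mu I$, $\hat b=e_1\otimes b$, and $\rho=\eta/(\lambda_d+\mu)\le1/2$. Then $(1-\rho)M\preceq\widehat M\preceq(1+\rho)M$.

The vector $\hat x=\|b\|[W_1\cdots W_t](T_t+\mu I)^{-1}e_1$ is the Galerkin approximation to $\widehat M^{-1}\hat b$ from a space containing $\hat b,\dots,\widehat A^{t-1}\hat b$. Hence
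$$\|\widehat M^{-1}\hat b-\hat x\|_M\le2\|f(\widehat A)\|\,\|\hat b\|_{M^{-1}},\qquad \|M^{-1}\hat b-\widehat M^{-1}\hat b\|_M\le2\rho\|\hat b\|_{M^{-1}}.$$
The map $\mathbf 1^T\otimes I$ sends $M^{-1}\hat b-\hat x$ to $A_\mu^{-1}b-x_t(\mu)$. It has norm $\sqrt{t+1}$ from the $M$-norm to the $A_\mu$-norm. ∎

### 2.3. Green's functions

Let $\mathcal E\subset[0,\infty)$ be the union of $[0,1]$ and at most $r$ other compact intervals. Let $g_{\mathcal E}$ be its Green's function with pole at infinity; see [19]. It is continuous and subharmonic on $\mathbb C$, zero on $\mathcal E$, and positive and harmonic elsewhere. It decreases when $\mathcal E$ grows. For $a>0$ and $|z|\ge1$,
$$g_{[0,1]}(-a)=2\operatorname{arcsinh}\sqrt a\le2\sqrt a,\qquad \log|z|\le g_{[0,1]}(z)\le\log(8|z|).\tag{2.1}$$

**Proposition 2.4.** *For $a>0$,*
$$e^{-tg_{\mathcal E}(-a)}\le\min_{\deg f\le t,\ f(-a)=1}\ \max_{\mathcal E}|f|\le2e^{2r\sqrt a-tg_{\mathcal E}(-a)},$$
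*and the minimum is nonincreasing in $a$.*

*Proof.* The lower bound is the Bernstein–Walsh inequality.

Christiansen, Simon, and Zinchenko [5, (1.8)] prove the upper bound with $2r\sqrt a$ replaced by $\sum_cg_{\mathcal E}(c,-a)$. Here $g_{\mathcal E}(\cdot,-a)$ is the Green's function with pole at $-a$, and $c$ runs over its critical points, one in each bounded gap of $\mathcal E$. There are at most $r$ terms, and each is at most $g_{[0,1]}(c,-a)\le g_{[0,1]}(\infty,-a)\le2\sqrt a$.

Finally, the minimizer is a multiple of the Chebyshev polynomial of $\mathcal E$ [5, Theorem 3.3], whose zeros are nonnegative. This gives the monotonicity. ∎

## 3. Our approach: biased block-Lanczos

To prove a lower bound, we need errors whose effect can be followed for arbitrarily many steps. It suffices to overestimate the diagonal of each $\alpha_j$ by a fixed amount and to do everything else exactly.

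**Definition 3.1.** The *biased run* with bias $\varepsilon>0$ is given by
$$Y_j=AQ_j-Q_{j-1}\beta_{j-1}^T,\qquad \alpha_j=Q_j^TY_j+\varepsilon I,\qquad Q_{j+1}\beta_j=Y_j-Q_j\alpha_j,$$
where the last step is a QR factorization.

By construction, $Q_j^TQ_{j+1}\beta_j=-\varepsilon I$. Thus $\beta_j$ is invertible and $\beta_jQ_j^TQ_{j+1}=-\varepsilon I$. It follows that $\alpha_{j+1}=Q_{j+1}^TAQ_{j+1}+2\varepsilon I$ is symmetric. So the biased run is an $\varepsilon$-run with $F_j=0$, and it never terminates. For $\varepsilon=u\lambda_d$, it makes a relative error of at most $u$ in just $m$ inner products per step.

**Theorem 3.2.** *Let $T$ be the infinite block tridiagonal matrix of the biased run. Let $\zeta$ have the Marchenko–Pastur density $\frac1{2\pi}\sqrt{(4-\zeta)/\zeta}$ on $[0,4]$. Then, for every polynomial $f$,*
$$E_1^Tf(T)E_1=\mathbb E_\zeta\big[Q_1^Tf(A+\varepsilon\zeta\,Q_1Q_1^T)Q_1\big].\tag{3.1}$$

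The idea is that the errors telescope in Lemma 2.1, leaving a commutator of rank $m$.

*Proof.* Regard $T$, $U$, and $Q=[Q_1\ Q_2\cdots]$ as maps on finitely supported sequences. Then $AQ=QT$, $Q_1^TQ=E_1^T(I+U)$, and $UE_1=0$. Lemma 2.1 gives $TU-UT=\varepsilon E_1E_1^T$. With $M_k:=E_1^TT^kE_1$, it follows that
$$Q_1^TA^kQ_1=M_k+E_1^T(UT^k-T^kU)E_1=M_k-\varepsilon\sum_{i+j=k-1}M_iM_j.$$
Put $G(z):=Q_1^T(zI-A)^{-1}Q_1$ and $\widehat G(z):=\sum_kM_kz^{-k-1}$. We have shown that $\widehat G=G+\varepsilon\widehat G^2$ as formal series in $1/z$.

This equation determines the $M_k$ recursively. It is solved by $\sum_nc_n\varepsilon^nG^{n+1}$, where $c_n=\mathbb E\zeta^n$ are the Catalan numbers. Therefore
$$\widehat G=\mathbb E_\zeta\big[G(I-\varepsilon\zeta G)^{-1}\big]=\mathbb E_\zeta\big[Q_1^T(zI-A-\varepsilon\zeta Q_1Q_1^T)^{-1}Q_1\big],\tag{3.2}$$
by the Woodbury formula. Comparing coefficients gives (3.1). ∎

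The bias therefore spreads each eigenvalue over an interval.

**Corollary 3.3.** *Suppose that the distinct eigenvalues of $A$ are at least $3\varepsilon$ apart. Suppose also that each spectral projector $\Pi_\lambda$ satisfies $Q_1^T\Pi_\lambda Q_1\succeq\omega I$, where $\omega>0$. Then the biased run satisfies*
$$\frac{\|b-Ax_t(0)\|}{\|b\|}\ge\frac{\sqrt\omega}{3(t+1)}\ \min_{\deg f\le t,\ f(0)=1}\ \max_i\max_{[\lambda_i,\lambda_i+\varepsilon\omega]}|f|.$$

*Proof.* The right side of (3.1) is $\int f\,d\Sigma$ for a positive semidefinite matrix measure $\Sigma$ on $[\lambda_d,\lambda_1+4\varepsilon]$. Its Stieltjes transform is (3.2).

For $\operatorname{Im}z>0$, the eigenvalues $v$ of $G(z)$ lie in the lower half-plane, where
$$\mathbb E\frac{v}{1-\varepsilon\zeta v}=\frac{1-i\sqrt{4\varepsilon v-1}}{2\varepsilon}.$$
By Stieltjes inversion, $\Sigma$ has density $(4\varepsilon G(x)-I)^{1/2}/(2\pi\varepsilon)$ wherever $4\varepsilon G(x)\succ I$. If $\lambda_i<x<\lambda_i+\varepsilon\omega$, then every eigenvalue above $x$ is at least $2\varepsilon$ away, so $G(x)\succeq(\frac1\varepsilon-\frac1{2\varepsilon})I$. The density is thus at least $I/(2\pi\varepsilon)$ on these intervals.

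Since the $\beta_j$ are invertible, every sequence supported in the first $t$ blocks has the form $\sum_{k<t}T^kE_1w_k$ with $w_k\in\mathbb R^m$. In particular, $T_t\succeq\lambda_dI$. Write $y=T_t^{-1}e_1$, padded with zeros, in this form, and put $\mathbf f(x)=e_1-\sum_kx^{k+1}w_k$.

The residual is $\|b\|Q(e_1-Ty)$, and $e_1-Ty$ is supported in block $t+1$. Hence
$$\frac{\|b-Ax_t(0)\|^2}{\|b\|^2}=\|e_1-Ty\|^2=\int\mathbf f^T\,d\Sigma\;\mathbf f\ge\frac1{2\pi\varepsilon}\max_i\int_{\lambda_i}^{\lambda_i+\varepsilon\omega}f^2\,dx,$$
where $f$ is the first entry of $\mathbf f$. By expansion in Legendre polynomials, the maximum of $f^2$ on an interval is at most $(t+1)^2$ times its mean. ∎

## 4. Bounds on the slowdown

We first state the results. The first is fully explicit and is proved in Section 4.1.

**Theorem 4.1.** *Assume (1.2) and $20t^2\varepsilon\le\eta\le\lambda_d/2$. Put $q:=\log(\tau/\eta)$ and $\tilde\kappa(\mu):=(\tau+\eta+\mu)/(\lambda_d-\eta+\mu)$. Then every $t$-step $\varepsilon$-run, of any block size, satisfies*
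$$\forall\mu\ge0:\quad\operatorname{err}_t(\mu)\le2\sqrt{t+1}\left(2\exp\Big(-\frac{2(t/S-r-1)}{\sqrt{\tilde\kappa(\mu)}}\Big)+\frac\eta{\lambda_d+\mu}\right)\tag{4.1}$$
*with $S=\exp\sqrt{r\log(8L)/q}$.*

Once $q\ge\log(8L)$, which takes only logarithmically many bits, the slowdown is at most $e^{\sqrt r}$ however large the outliers are.

The second result is better when there are many outliers. It is proved in Section 4.2.

**Theorem 4.2.** *Under the same assumptions, (4.1) holds with*
$$\log S=\Big(1+\frac{C\log q}{q}\Big)\,\gamma\Big(\frac r{q\ell}\Big)\,\ell+C\sqrt\ell.$$

Section 4.3 gives the matching lower bound.

**Theorem 4.3.** *Fix integers $r,m,t\ge1$ and numbers $L\ge e^3$, $\kappa_\tau\ge2$, $\delta\in(0,1)$. Put $d=m(4t+r+1)$. There are $A$, $\tau$, and $b$ satisfying (1.2), with each outlier of multiplicity $m$, for which the following holds.*

*Let $\Omega\in\mathbb R^{d\times(m-1)}$ be Gaussian and let $0<\varepsilon\le\tau/(100t^2+2r)$. With probability at least $1-\delta$, the biased run satisfies*
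$$\forall j\le t:\quad\operatorname{err}_j(0)\ge\frac{(\delta/d)^5}{6(j+1)\sqrt{L\kappa_\tau}}\exp\Big(-\frac{2j}{S_*\sqrt{\kappa_\tau-1}}\Big),$$
*where*
$$S_*=\frac{\cos(\pi\gamma_*)L^{\gamma_*}}{9(1+\gamma_*\ell)},\qquad\gamma_*=\gamma\Big(\frac r{p_*\ell}\Big),\qquad\sqrt{p_*}=\sqrt{\log\frac\tau\varepsilon+10\log\frac d\delta+4\ell}+\sqrt\ell.$$

To combine these bounds, fix $r,m,L,\kappa_\tau,p$ and a tolerance $\mathrm{tol}$. Call $t$ *sufficient* if the following holds for every $A$ and $\tau$ with these parameters and every $b$: with probability at least $1/2$ over a Gaussian $\Omega$, all $t$-step runs with $\varepsilon=\tau e^{-p}$ have $\operatorname{err}_t(0)\le\mathrm{tol}$. Let $t_\star$ be the least sufficient $t$.

**Theorem 4.4.** *Let $\gamma=\gamma(r/(p\log L))$. Suppose the parameters vary so that $L^\gamma\to\infty$, $r\le\sqrt{\kappa_\tau}\log(1/\mathrm{tol})$, and*
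$$\log(mL\kappa_\tau)=o\big(\log(1/\mathrm{tol})\big),\qquad\log(1/\mathrm{tol})=o(p).$$
*Then*
$$t_\star=L^{(1+o(1))\gamma}\,\sqrt{\kappa_\tau}\,\log(1/\mathrm{tol}).$$

The hypotheses ensure that $t_\star$ is decided by the rate of convergence, and not by the burn-in, the prefactors, or the attainable accuracy. They allow every exponent: take $\kappa_\tau=L$, $\log(1/\mathrm{tol})=\ell^2$, $p=\ell^3$, and $r=\lceil y\ell^4\rceil$. If $p$ is only a large constant multiple of $\log(dL\kappa_\tau)$, then $q$ and $p_*$ can still be taken within a constant factor of each other.

**Remark 4.5.** The matrix in Theorem 4.3 has $R=mr$ outliers counted with multiplicity. For the slowdown to stay bounded as $L\to\infty$, the theorem (applied with a smaller $r$ if necessary) forces $r\ell=O(p_*)$. That is,
$$m\,p_*\gtrsim R\log L.$$
When the word length is at least $\log(dL)$, it is at least a constant multiple of $p_*$. A single $d\times m$ block must then hold on the order of $dR\log L$ bits or more. This is the size of $R$ eigenvectors stored to accuracy $1/L$.

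**Remark 4.6.** Theorem 4.4 also holds if outliers are counted with multiplicity. Take the hard instance for $m=1$, and add a direct summand of dimension $N$ with spectrum in $[\lambda_d,\tau]$. As $N\to\infty$, the last $m-1$ columns of $Q_1$ approach this summand in probability. The run with bias $\varepsilon/2$ on the first summand, next to an exact run on the second, then becomes an $\varepsilon$-run. This argument needs an impractically large $N$; see Section 7.

### 4.1. Explicit bound

*Proof of Theorem 4.1.* We may assume that there are exactly $r$ outliers $\nu_1<\dots<\nu_r$. Put $x_0=0$, $x_i=\log(8\nu_i/\tau)$, and $k=\lfloor t/S\rfloor-r$. If $k<0$, take $f=1$ in Corollary 2.3.

Otherwise, let $P_k$ be the degree-$k$ Chebyshev polynomial of $[\lambda_d-\eta,\tau+\eta]$, scaled to have maximum modulus $1$ there. Set
$$f(z)=\frac{P_k(z)}{P_k(-\mu)}\prod_{j=1}^r\Big(\frac{\nu_j-z}{\nu_j+\mu}\Big)^{n_j},$$
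where the multiplicities are defined recursively by
$$n_i=\lceil Y_i/q\rceil,\qquad Y_i=kx_i+\sum_{j<i}n_j(x_i-x_j).$$

On $[\lambda_d-\eta,\tau+\eta]$, each linear factor has modulus at most $1$. Now let $|z-\nu_i|\le\eta$. Since $\tau\ge2\lambda_d\ge4\eta$, we have $|P_k(z)|\le e^{kx_i}$. The $j$-th linear factor has modulus at most $e^{x_i-x_j}$ for $j<i$, at most $e^{-q}$ for $j=i$, and at most $1$ for $j>i$. By the choice of $n_i$, on all of these intervals
$$|f|\le1/|P_k(-\mu)|\le2\exp\big(-2k/\sqrt{\tilde\kappa(\mu)}\big).$$

It remains to bound the degree. Put $Y_0=0$, $N_0=k+r$, and $N_i=N_{i-1}+Y_i/q$. Then $k+n_1+\dots+n_i\le N_i$, and so $Y_i\le Y_{i-1}+(x_i-x_{i-1})N_{i-1}$. For any $c>0$, we obtain the entrywise inequality
$$\begin{bmatrix}N_i\\cY_i\end{bmatrix}\le\begin{bmatrix}1&1/(cq)\\0&1\end{bmatrix}\begin{bmatrix}1&0\\c(x_i-x_{i-1})&1\end{bmatrix}\begin{bmatrix}N_{i-1}\\cY_{i-1}\end{bmatrix}.$$
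A shear with off-diagonal entry $v\ge0$ has spectral norm $e^{\operatorname{arcsinh}(v/2)}\le e^{v/2}$. Therefore
$$\deg f\le N_r\le(k+r)\exp\Big(\frac{c\log(8L)}2+\frac r{2cq}\Big).$$
The best choice of $c$ gives $\deg f\le(k+r)S\le t$, and Corollary 2.3 applies. ∎

### 4.2. Improved exponent

The previous proof ignores the fact that a root at one outlier also makes $f$ smaller at its neighbors. The Green's function accounts for this.

**Lemma 4.7.** *Let $q\ge\log4$. Let $\mathcal E\subseteq[0,L]$ be the union of $[0,1]$ and at most $r$ intervals $[c_i-e^{-q},c_i+e^{-q}]$. Then*
$$\log\frac1{g_{\mathcal E}(-1)}\le\Big(1+\frac{C\log q}q\Big)\gamma\Big(\frac r{q\ell}\Big)\ell+C\sqrt\ell.$$

*Proof.* Work on the cylinder $x\in\mathbb R$, $\theta\in\mathbb R/2\pi\mathbb Z$, and put $w(x,\theta)=\log g_{\mathcal E}(e^{x+i\theta})$. Away from the image of $\mathcal E$, we have $\Delta w=-|\nabla w|^2$. Let $\psi$ be Lipschitz, with compact support disjoint from that image. Multiplying by $\psi^2$ and integrating by parts gives
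$$\int|\psi\nabla w-\nabla\psi|^2=\int|\nabla\psi|^2.\tag{4.2}$$

*The test function.* Put
$$q'=q-\log q,\qquad\gamma_1=\gamma\Big(\frac r{q'\ell}\Big),\qquad\theta_0=\pi-\frac1q,\qquad\gamma_2=\frac{\pi\gamma_1}{\theta_0}.$$
We use three ingredients.

- Let $\phi(\theta)=\cos(\gamma_2(\theta-\pi))$ for $|\theta-\pi|\le\theta_0$, and $\phi=\cos(\pi\gamma_1)$ elsewhere.
- Let $\chi_0(x)$ be $0$ outside $[1,\ell]$, $1$ on $[2,\ell-1]$, and linear in between.
- For each $c_i\ge2$, let $\chi_i$ be $0$ within distance $e^{-q}$ of $(\log c_i,0)$, and $1$ beyond distance $1/q$. In between, let it be linear in the logarithm of the distance. Then $\int|\nabla\chi_i|^2=2\pi/q'$.

Take $\psi=\phi\,\min_{i\ge0}\chi_i$. This is admissible, because $[0,1]$ and the intervals with $c_i<2$ lie in $x<1$, and the other intervals lie inside the discs where $\chi_i=0$.

*Its energy.* On the strip $\mathcal R=\{|\theta-\pi|\le\theta_0\}$ we have $\psi=\phi\chi_0$, and off this strip $\phi$ is constant. Hence
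$$\int|\nabla\psi|^2\le\ell\int\phi'^2\,d\theta+4\pi+\cos^2(\pi\gamma_1)\frac{2\pi r}{q'}.$$
Let $J=\int_{|\theta-\pi|\le\theta_0}\phi^2\,d\theta$, so that $J\ge\theta_0\ge\pi-1$. Integration by parts and (1.4) give
$$\int\phi'^2\,d\theta=\gamma_2^2J-\gamma_2\sin(2\pi\gamma_1),\qquad\cos^2(\pi\gamma_1)\frac{2\pi r}{q'}=\ell\gamma_1\sin(2\pi\gamma_1).$$
Since $\gamma_1\le\gamma_2$, we obtain $\int|\nabla\psi|^2\le(\gamma_2^2\ell+6)J$. The positions of the outliers no longer appear.

*The growth of $w$.* We have $\int_{\mathcal R}\psi\,\partial_x\psi=0$ and $\int_{\mathcal R}\psi^2\le\ell J$. By the Cauchy–Schwarz inequality and (4.2),
$$\frac1J\int_{\mathcal R}\psi^2\,\partial_xw=\frac1J\int_{\mathcal R}\psi\,(\psi\,\partial_xw-\partial_x\psi)\le\gamma_2\ell+\sqrt{6\ell}.$$
Integrate the left side by parts in $x$. It becomes an average of $w$ over $\ell-1\le x\le\ell$ minus an average of $w$ over $1\le x\le2$. Each average uses the probability density $|(\chi_0^2)'|\phi^2/J\le1$ on the corresponding part of $\mathcal R$.

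Harnack's inequality on $0<\theta<2\pi$ gives $|\nabla w|\le2/\min\{\theta,2\pi-\theta\}$. Since $\log\theta$ is integrable, the two averages are within $C$ of $w(\ell,\pi)$ and $w(0,\pi)$, respectively. Moreover, $g_{\mathcal E}(-L)\ge g_{[0,L]}(-L)>1$, so $w(\ell,\pi)>0$. Thus $-w(0,\pi)\le\gamma_2\ell+C\sqrt\ell$, and (1.6) bounds $\gamma_2$ as required. ∎

*Proof of Theorem 4.2.* The map $z\mapsto(z-\lambda_d+\eta)/\tau$ sends the intervals of Corollary 2.3 into a set $\mathcal E$ as in Lemma 4.7. It sends $-\mu$ to a point at or to the left of $-a$, where $a=1/\tilde\kappa(\mu)\le1$.

The function $v\mapsto g_{\mathcal E}(-v^2)$ is positive and harmonic in the right half-plane. Harnack's inequality therefore gives $g_{\mathcal E}(-a)\ge\sqrt a\,g_{\mathcal E}(-1)$. Proposition 2.4 and Corollary 2.3 now yield (4.1) for every $S\ge2/g_{\mathcal E}(-1)$. Apply Lemma 4.7. ∎

### 4.3. Matching lower bound

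The worst case occurs when the outliers form a geometric progression.

**Lemma 4.8.** *Let $h=\ell/r$, $0<\sigma\le h$, $P=h+\log(2eh/\sigma)$, and $p_*\ge P+2\sqrt{hP}$. Define $\gamma_*$ and $S_*$ from $p_*$ as in Theorem 4.3, and let*
$$\mathcal E=[0,1]\cup\bigcup_{j=0}^r\big[e^{jh},e^{jh+\sigma}\big].$$
*Then $g_{\mathcal E}(-a)\le2\sqrt a/S_*$ for $0<a\le1$.*

*Proof.* Write $\gamma=\gamma_*$. If $\gamma\ell<1$, then $S_*<1$ and (2.1) suffices. So assume $\gamma\ell\ge1$. We start from the classical integral
$$H_0(z):=\int_{\mathbb R}\log|1-ze^{-\xi}|\,e^{\gamma\xi}\,d\xi=\frac{\pi}{\gamma\sin(\pi\gamma)}\operatorname{Re}(-z)^\gamma.$$

Partition $\mathbb R$ into cells of length $h$. Let $c(\xi)$ be the map that contracts each cell by the factor $\sigma/h$ toward its barycenter under $e^{\gamma\xi}d\xi$. The barycenter has the same relative position in every cell. We can therefore place the partition so that the $j$-th cell contracts to $[jh,jh+\sigma]$ for all $j\in\mathbb Z$. Define
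$$H(z):=\int_{\mathbb R}\log|1-ze^{-c(\xi)}|\,e^{\gamma\xi}\,d\xi.$$
This function is continuous, and $H(|z|)\le H(z)\le H(-|z|)$.

*Comparison with $H_0$.* By Jensen's inequality, contracting a cell lowers the integral of a convex function and raises that of a concave function. The function $\xi\mapsto\log(1+e^{x-\xi})$ is convex, and $\xi\mapsto\log|1-e^{x-\xi}|$ is concave on either side of $x$. Hence
$$H(-e^x)\le H_0(-e^x)\ \text{ for all }x,\qquad H(e^x)\ge H_0(e^x)\ \text{ at cell endpoints }x.\tag{4.3}$$

For a general $x$, only the cell containing $x$ can lower $H(e^x)$. The function $v\mapsto\log((e^v-1)/v)$ is $1$-Lipschitz, so on that cell
$$\log|1-e^{x-\xi}|-\log|1-e^{x-c(\xi)}|\le h+\log\frac h{|x-c(\xi)|}.$$
The right side is nonnegative, and its unweighted mean over the cell is at most $P$. Therefore
$$H(e^x)\ge e^{\gamma x}\Big(\frac\pi\gamma\cot(\pi\gamma)-he^{\gamma h}P\Big)=he^{\gamma x}\big(p_*-e^{\gamma h}P\big).$$
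By (1.6), $\gamma h\le\sqrt{h/P}\le1$, so $e^{\gamma h}P\le P+2\sqrt{hP}\le p_*$. We conclude that $H\ge0$ on $\mathbb C$.

*Comparison with $g_{\mathcal E}$.* Let $\log\rho$ be the right endpoint of the $r$-th cell, so that $L\le\rho\le L^2$. Both $H$ and $g_{\mathcal E}$ are harmonic on $\{|z|<\rho\}\setminus\mathcal E$. On $|z|=\rho$, we have $H\ge H_0(\rho)$ by (4.3) and $g_{\mathcal E}\le3\ell$ by (2.1). The maximum principle gives $g_{\mathcal E}\le3\ell H/H_0(\rho)$ in the disc. Using (4.3) again,
$$g_{\mathcal E}(z)\le\frac{3e\,\ell\,L^{-\gamma}}{\cos(\pi\gamma)}\qquad\text{for }|z|=e^{1/\gamma}.$$
On this circle $g_{[0,1]}\ge1/\gamma$, so $g_{\mathcal E}\le g_{[0,1]}/S_*$ there. Since $g_{\mathcal E}$ is subharmonic and vanishes on $[0,1]$, the same inequality holds inside the circle. Evaluate it at $-a$. ∎

*Proof of Theorem 4.3.* Put $a=1/(\kappa_\tau-1)$, $\tau=1+a\le2$, and $h=\ell/r$. Let $A-aI$ have the eigenvalues
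$$\sin^2\frac{k\pi}{8t}\quad(0\le k\le4t),\qquad e^{ih}\quad(1\le i\le r),$$
each with multiplicity $m$. Here $i$ is an index. Then (1.2) holds, and the gaps between eigenvalues are at least $\min\{1/(16t^2),h\}\ge3\varepsilon$.

Let $b$ have a component of norm $1$ in each eigenspace. By Appendix A.2, with probability at least $1-\delta$, Corollary 3.3 applies with $\omega=(\delta/d)^{10}$.

Let $f$ have degree at most $t$. Bernstein's inequality for the trigonometric polynomial $f(a+\sin^2(\theta/2))$ shows that $\max_{[a,a+1]}|f|$ is at most twice the maximum of $|f|$ over the first $4t+1$ eigenvalues.

Take $\sigma=\varepsilon\omega/(2L)$, so that the short intervals in Lemma 4.8 have length at most $\varepsilon\omega$. The maximum in Corollary 3.3 is then at least $\frac12\max_{a+\mathcal E}|f|$. By Proposition 2.4,
$$\frac{\|b-Ax_j(0)\|}{\|b\|}\ge\frac{\sqrt\omega}{6(j+1)}\,e^{-jg_{\mathcal E}(-a)}\qquad(j\le t).$$
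Since $h\le\ell$ and $P\le\log(\tau/(\varepsilon\omega))+4\ell$, the stated $p_*$ is admissible in Lemma 4.8. Passing from the residual to the $A$-norm error loses at most a factor $\sqrt{\lambda_1/\lambda_d}\le\sqrt{L\kappa_\tau}$. ∎

### 4.4. The worst-case number of matrix-loads

*Proof of Theorem 4.4.* Write $\Lambda=\log(1/\mathrm{tol})$. Note that $\ell$, $\Lambda$, and $p$ all tend to infinity.

For the upper bound, take $\eta=\varepsilon/\mathrm{tol}$, so that $q=(1-o(1))p$. If $\gamma\le\ell^{-1/4}$, use Theorem 4.1 together with $\gamma(y)\sim\sqrt y$. Otherwise $\sqrt\ell=o(\gamma\ell)$, and we use Theorem 4.2. In both cases $S=L^{(1+o(1))\gamma}$.

Let $t=\lceil S(r+1+2\sqrt{\kappa_\tau}\Lambda)\rceil$, so that $\log t=o(\Lambda)$. Eventually $20t^2\varepsilon\le\eta\le\lambda_d\,\mathrm{tol}^2$ and $\tilde\kappa(0)\le4\kappa_\tau$. The right side of (4.1) at $\mu=0$ is then at most $6\sqrt{t+1}\,\mathrm{tol}^2\le\mathrm{tol}$.

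For the lower bound, we may replace $r$ by $\min\{r,\lceil p\ell^2\rceil\}$. This does not increase $t_\star$, and it changes $\gamma$ by a factor $1-o(1)$. Apply Theorem 4.3 with $\delta=1/4$ and $t=\lceil L\sqrt{\kappa_\tau}\Lambda\rceil$. Then $\log d=o(\Lambda)$, so $p_*=(1+o(1))p$ and $\gamma_*=(1-o(1))\gamma$.

If $\gamma_*\le1/4$, then $1/\cos(\pi\gamma_*)\le\sqrt2$. Otherwise $1/\cos(\pi\gamma_*)=O(\ell)$ by (1.4). In both cases $S_*=L^{(1-o(1))\gamma}$. With probability at least $3/4$, every $j\le S_*\sqrt{\kappa_\tau}\Lambda/8$ has $\operatorname{err}_j(0)\ge\mathrm{tol}^{1/2+o(1)}>\mathrm{tol}$. No such $j$ is sufficient. ∎

## 5. Storing a few blocks

Chen, Huber, Lin, and Zaid also experiment with a cheap form of reorthogonalization [4, Appendix B]. They keep the first $s$ blocks and orthogonalize all later blocks against these. From step $s+1$ on, this replaces $A$ by a compression of $A$, which leads to the following model.

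**Definition 5.1.** In an *$\varepsilon$-run with $s$ stored blocks*, (1.5) holds for $j\le s$ and $[Q_1\cdots Q_s]$ has orthonormal columns. The blocks $Q_{s+1},\dots,Q_{t+1}$ form an $\varepsilon$-run for the compression $A_{\mathcal V}$ of $A$ to $\mathcal V:=\operatorname{range}([Q_1\cdots Q_s])^\perp$.

The iterate $x_t(\mu)$ is defined as before. A wide enough Gaussian block makes this scheme safe.

**Theorem 5.2.** *Let $\tau=\lambda_{r+1}$, let $U_r$ hold the top $r$ eigenvectors of $A$, and suppose $\chi:=\|\Omega\|/\sigma_r(U_r^T\Omega)$ is finite. Assume*
$$t>s\ge1+\log_2(3\chi),\qquad20t^2\varepsilon\le\eta\le\min\{\lambda_d/2,\ \tau/(4\chi)\}.$$
*Then every $\varepsilon$-run with $s$ stored blocks satisfies*
$$\forall\mu\ge0:\quad\operatorname{err}_t(\mu)\le2\sqrt{t+1}\left(2\exp\Big(-\frac{2(t-s)}{3\sqrt{\kappa_\tau(\mu)}}\Big)+\frac\eta{\lambda_d+\mu}\right).$$

If $\Omega$ is Gaussian with at least $r$ columns, the estimates of Appendix A.2 give $\chi\le(d/\delta)^C$ with probability at least $1-\delta$. So $s=O(\log(d/\delta))$ blocks suffice.

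*Proof.* With respect to the first $s$ blocks and $\mathcal V$, define
$$A'=\begin{bmatrix}T_s&Z^T\\Z&A_{\mathcal V}\end{bmatrix},\qquad Z=Q_{s+1}\beta_sE_s^T.$$
Then $\|A-A'\|\le2\sqrt s\,\varepsilon\le\eta$, and the first $s$ steps are exact for $A'$.

We first bound $\|A_{\mathcal V}\|$. Let $\mathcal U$ be the invariant subspace of $A'$ for the eigenvalues above $2\tau$. By the Davis–Kahan theorem, each unit vector $y\in\mathcal U$ is within $\eta/\tau\le1/(4\chi)$ of $\operatorname{range}(U_r)$. Hence $\|\Omega^Ty\|\ge\|\Omega\|/(2\chi)$.

Let $v\in\mathcal V$ be a unit vector, and split $(A')^{s-1}v=y_1+y_2$ along $\mathcal U$ and $\mathcal U^\perp$. Then $\|y_2\|\le(2\tau)^{s-1}$. Since $\Omega^T(A')^{s-1}v=0$, we also have $\|y_1\|\le2\chi\|y_2\|$. Therefore
$$v^TAv=v^TA'v\le\|(A')^{s-1}v\|^{1/(s-1)}\le2\tau(3\chi)^{1/(s-1)}\le4\tau.$$

Now apply Proposition 2.2 to the run for $A_{\mathcal V}$, obtaining $\widehat A_{\mathcal V}$ and blocks $W_j$. Form $\widehat A$ from $A'$ by replacing $A_{\mathcal V}$ with $\widehat A_{\mathcal V}$ and $Z$ with $W_1\beta_sE_s^T$. Then $\widehat A$ is within $\eta$ of $A\oplus A_{\mathcal V}\oplus\dots\oplus A_{\mathcal V}$, and the whole recurrence is exact for $\widehat A$.

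Eliminate the first $s$ blocks from $\widehat A+\mu I$. The Schur complement has spectrum in $[\lambda_d-\eta+\mu,\,4\tau+\eta+\mu]$, so its condition number is at most $9\kappa_\tau(\mu)$. It differs from $\widehat A_{\mathcal V}+\mu I$ by a matrix with range in $\operatorname{range}(W_1)$, and the reduced right-hand side lies in this range too.

Thus $t-s$ steps of CG on the reduced system stay in $\operatorname{range}([W_1\cdots W_{t-s}])$. The relative Galerkin error for $\widehat A+\mu I$ is therefore at most $2\exp(-2(t-s)/\sqrt{9\kappa_\tau(\mu)})$. We finish as in Corollary 2.3, by summing the components of the direct sum. ∎

## 6. Discussion and comparison with past work

It has long been understood that large outliers make CG sensitive to rounding, because the iteration must eliminate them repeatedly [7, 8, 10, 15]. Polynomials with repeated roots at the outliers, as in Section 4.1, go back at least to Greenbaum [7] and Notay [15]. Gergelits and Strakoš [6] explain why bounds such as (1.3) are misleading in floating point. Kelner et al. [11] give low-memory methods for problems with several separated scales, at a cost exponential in the number of scales. We are not aware of an earlier bound of the form $e^{\sqrt r}$, or of an earlier determination of the worst case for given $r$, $L$, and $p$.

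The closest result is due to Musco, Musco, and Sidford [14]. For a condition number $\kappa$, they construct $O(\log\kappa\,\log(1/\eta))$ eigenvalues for which the polynomial problem on tiny intervals requires degree $\Omega(\kappa^{1/5})$. Lemmas 4.7 and 4.8 identify the exact exponent when $\log(1/\eta)\gg\log\kappa$, and it tends to $1/2$ as the constant in their eigenvalue count grows. Theorem 4.3 also applies to a run of the recurrence, for every block size, and not only to the polynomial bound.

The recent analyses [3, 12, 20, 21] provide backward error models for the Lanczos and block-Lanczos algorithms, which we take as our starting point. Sinha [21] also gives a precision sufficient for CG to reach a prescribed backward error within $d$ steps.

Several of our tools are classical. For $m=1$, the measure in Theorem 3.2 is one of Akhiezer's weights on several intervals [1]. The theorem is related to the identities for squared eigenfunctions in finite-gap spectral theory [13], although we have not seen it used as a model of rounding. Identity (4.2) is the ground-state substitution, and $H_0$ is the extremal function of the Wiman–Valiron $\cos\pi\rho$ theorem. The bound on $\|A_{\mathcal V}\|$ in Section 5 follows the usual analysis of subspace iteration [9]. Selective orthogonalization [18] also prevents outliers from returning, but it needs access to all earlier Lanczos vectors.

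## 7. Outlook

We have determined the worst-case cost of running implicitly preconditioned block-CG without stored vectors. Two questions remain open.

First, our lower bound is attained by admissible errors in the model of Section 1.2. We have not shown that a particular IEEE implementation attains it.

Second, suppose that there are $R$ outliers counted with multiplicity, and that the dimension is moderate. Our bounds place the worst-case exponent for Gaussian augmentation between $\gamma(R/(mp\log L))$ and $\gamma(R/(p\log L))$. We conjecture that the smaller value is correct when the rounding errors are independent and isotropic. If so, doubling the block size would be worth as much as doubling the precision.

## Appendix A. Omitted proofs

### A.1. Proof of Proposition 2.2

We use the notation of Lemma 2.1. Put $N=(I+U)^{-1}$, $K=I-N=UN$, and $V=QN$. Since $Q^TQ=I+U+U^T$, we have $K^TK+V^TV=I$. In particular, $\|K\|\le1$, $\|V\|\le1$, and $\|N\|\le2$.

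Let $W$ be the matrix obtained by stacking $V,VK,\dots,VK^t$. Since $K^{t+1}=0$, we have $W^TW=I$ and $(\mathbf 1^T\otimes I)W=V(I-K)^{-1}=Q$. Since $KE_1=0$, we have $WE_1=e_1\otimes Q_1$.

Let $J=[E_1\cdots E_t]$. Its range is invariant under $N$ and $K$, and $K^tJ=0$. Lemma 2.1 gives $\|DJ\|\le2t\varepsilon$, and (1.5) gives $\|(AQ-QT)J\|\le\sqrt t\,\varepsilon$. From
$$TK-KT=NDN,\qquad AV-VT=(AQ-QT)N-VDN,$$
we obtain $\|(TK-KT)J\|\le8t\varepsilon$ and $\|(AV-VT)J\|\le6t\varepsilon$.

The $k$-th block row of $(I\otimes A)W-WT$, counting from $k=0$, is
$$(AV-VT)K^k+\sum_{i<k}VK^{k-1-i}(TK-KT)K^i.$$
So $Y:=((I\otimes A)W-WT)J$ is the sum, over $0\le i<t$, of the matrices
$$\begin{bmatrix}AV-VT\\W(TK-KT)\end{bmatrix}K^iJ,$$
each shifted down by $i$ blocks and truncated. Hence $\|Y\|\le10t^2\varepsilon$.

With $X=WJ$, the matrix $X^TY$ is symmetric. Therefore
$$\widehat A=I\otimes A-YX^T-XY^T(I-XX^T)$$
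is symmetric, lies within $2\|Y\|$ of $I\otimes A$, and satisfies $\widehat AX=WTJ$. ∎

### A.2. Spectral weights of a Gaussian block

Take $A$ and $b$ as in the proof of Theorem 4.3. If $m=1$, all weights equal $1/d$. Otherwise, in a suitable orthonormal basis of each eigenspace, the component of $B$ is
$$B_\lambda=\begin{bmatrix}1&v^T\\0&G_\lambda\end{bmatrix},$$
where $v$ and the square matrix $G_\lambda$ are Gaussian.

The distance from a row of $G_\lambda$ to the span of the other rows is the modulus of a standard normal variable. There are fewer than $d$ such rows in total. With probability at least $1-\delta/2$, all of these distances exceed $\delta/(2d)$, and then $\|G_\lambda^{-1}\|\le2d^{3/2}/\delta$ for every $\lambda$. By Markov's inequality, $\|B\|^2\le2d^2/\delta$ with probability at least $1-\delta/2$.

On both events, and since $d\ge6$,
$$\|B\|\,\|B_\lambda^{-1}\|\le\|B\|\big(1+(1+\|v\|)\|G_\lambda^{-1}\|\big)\le12d^{7/2}/\delta^2\le(d/\delta)^5.$$
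Since $Q_1=B\beta_0^{-1}$ and $\|\beta_0\|=\|B\|$, this gives $Q_1^T\Pi_\lambda Q_1\succeq(\delta/d)^{10}I$. ∎
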